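# A Threshold on the Eigenvalue Floor for Independent Vector Analysis with Fewer Samples than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian independent vector analysis (IVA-G) jointly separates $N$ sources in each of $K$ datasets from $V$ samples. Its likelihood is unbounded when $V<KN$. The cost minimized by the PALM-IVA-G algorithm contains a small floor $\epsilon$ on the eigenvalues of the precision matrices, introduced as a numerical safeguard. We ask what this floor does to the estimate, and show that below $KN$ samples it decides whether the sources are separated. Suppose that $V$ exceeds a constant multiple of $K+N$. If $\log(1/\epsilon)$ is below a constant multiple of $V/N$, every global minimizer has separation error $O(N/V)$, the order of the Cramér–Rao bound. If $\log(1/\epsilon)$ is above a larger multiple of $V/N$, and $V$ is at most a fixed fraction of $KN$, the error of every global minimizer is bounded away from zero. The bounds are non-asymptotic, and their constants depend on the sources only through a conditioning parameter and an identifiability margin.

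**Index Terms.** IVA, blind source separation, maximum likelihood, regularization, sample complexity.

## I. Introduction

*Joint blind source separation* (JBSS) extracts latent sources from several related datasets, such as recordings of different subjects. *Independent vector analysis* (IVA) does so by grouping corresponding sources into mutually independent *source component vectors* (SCVs). Its Gaussian version, IVA-G, is usually fitted by maximum likelihood [2]. Identifiability conditions, Cramér–Rao bounds and asymptotic errors are known [2]–[4]. These asymptotic analyses fix the numbers $K$ of datasets and $N$ of sources, and let the number $V$ of samples grow.

Cosserat, Gabrielson, Chouzenoux, Pesquet and Adali [1] treat the demixing and precision matrices as joint variables, and prove that their algorithm, PALM-IVA-G, converges to a critical point. They add two terms to the likelihood cost. One pulls the diagonals of the precision matrices toward one. The other keeps their eigenvalues above a floor $\epsilon$, set to $10^{-12}$ in order to stay close to maximum likelihood. Their analysis assumes a non-singular $KN\times KN$ empirical covariance matrix, which requires $V\ge KN$.

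This requirement eventually fails when datasets are added and $V$ stays fixed. The related degeneracy of canonical correlation analysis is commonly treated by rank reduction [5] or ridge penalties [6], and large IVA-G problems can be reduced to subsets of the datasets [7]. Here we keep the cost of [1] unchanged and ask: *when $V<KN$, for which values of $\epsilon$ do its minimizers separate the sources?*

The closest precedent concerns mixture models, whose likelihood is also unbounded. Following a question of Hathaway [8], Tanaka and Takemura [9] proved consistency in a fixed mixture model when the scale parameters are kept above $\exp(-V^d)$, with $0<d<1$. In IVA-G the degeneracy comes from the dimension, and we know of no previous result on the admissible floor.

We make three contributions. First, we show that a floor as small as $\exp(-\mathrm{const}\cdot V/N)$ gives an error of the Cramér–Rao order. The sufficient sample size is thus of order $K+N\log(1/\epsilon)$, whereas the unregularized estimator needs $KN$ samples to exist. Second, we show that the exponent $V/N$ cannot be improved. Third, we verify our assumptions for the source model used in the experiments of [1].

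Section II sets up the problem, and Section III studies the cost function. Section IV contains the main theorem. Section V treats the benchmark model, and Section VI concludes.

## II. The Regularized IVA-G Problem

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm S}$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the Loewner order. The vector $\operatorname{diag}(C)$ is the diagonal of $C$, and $\operatorname{Diag}(z)$ is the diagonal matrix with diagonal $z$. The canonical basis of $\mathbb R^N$ is $(e_n)$. For a $KN\times KN$ matrix $B$, $B^{[k,k]}$ is its $k$-th diagonal block of size $N$. The symbols $c,c_1,\ldots,c_4$ denote absolute positive constants.

### B. IVA-G model

Let $K,N\ge2$. We observe
$$X^{[k]}=A^{[k]}S^{[k]}\in\mathbb R^{N\times V},\qquad 1\le k\le K,$$
where the $A^{[k]}$ are invertible. The $n$-th rows of the $S^{[k]}$ form $V$ independent samples of the $n$-th SCV. The SCVs are independent, with laws $\mathcal N(0,\Sigma_n)$ and empirical covariances $\widehat\Sigma_n$. We fix the scaling ambiguity by requiring $C_n^\star=\Sigma_n^{-1}$ to have unit diagonal.

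For demixing matrices $\mathcal W=(W^{[k]})_k$, let $u_n^{[k]}$ be the $n$-th row of $W^{[k]}A^{[k]}$, normalized to unit length. The *separation error* is
$$\operatorname{err}(\mathcal W)=\min_\pi\frac1{KN}\sum_{k,n}\Big(1-\langle u_n^{[k]},e_{\pi(n)}\rangle^2\Big)\in[0,1],\tag{1}$$
where $\pi$ ranges over permutations. It vanishes exactly when the sources are recovered up to scaling and a common permutation.

### C. Cost function

Stack the datasets into $X\in\mathbb R^{KN\times V}$ and set $\widehat R=XX^\top/V$. Let $W_n\in\mathbb R^{K\times KN}$ be block diagonal, its $k$-th block being the $n$-th row $w_n^{[k]\top}$ of $W^{[k]}$. For positive definite matrices $\mathcal C=(C_n)_n$, the likelihood cost is
$$J(\mathcal W,\mathcal C)=\frac12\sum_n\Big(\operatorname{tr}(C_nW_n\widehat RW_n^\top)-\log\det C_n\Big)-\sum_k\log|\det W^{[k]}|.$$
It is invariant under $(W_n,C_n)\mapsto(DW_n,D^{-1}C_nD^{-1})$ for invertible diagonal $D$. To *normalize* a pair is to use this invariance to give every $C_n$ a unit diagonal.

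The regularized cost of [1] is
$$J^{\rm Reg}(\mathcal W,\mathcal C)=J(\mathcal W,\mathcal C)+\frac\alpha2\sum_n\|\operatorname{diag}(C_n)-\mathbf 1\|^2\tag{2}$$
if $C_n\succeq\epsilon I$ for all $n$, and $+\infty$ otherwise. Here $\alpha>0$ and $0<\epsilon<1$. We set
$$L=\log(1/\epsilon),\qquad \theta=NL/V.$$

### D. Assumptions

**Assumption 1.** For some $\kappa\ge1$ and $\gamma>0$:

1. $\|C_n^\star\|_{\rm S}\le\kappa$ and $[\Sigma_n]_{kk}\le\kappa$ for all $n,k$.
2. $\|C_m^\star\operatorname{Diag}(z)-\operatorname{Diag}(z)C_n^\star\|^2\ge\gamma\|z\|^2$, for all $z\in\mathbb R^K$ when $m\ne n$, and for all $z\perp\mathbf 1$ when $m=n$.
3. $\epsilon\le\min\{\alpha,1/(4\kappa K)\}$.
4. $V\ge2048(K+N)$.

**Remark 1.** Item 1 allows $\Sigma_n$ to have eigenvalues of order $K$, as happens with a common factor. If, before scaling, the covariances dominate $\eta I$ and have diagonal entries at most $v$, then item 1 holds with $\kappa=v/\eta$.

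Item 2 is an identifiability margin. It holds for some $\gamma>0$ exactly when no SCV splits into two independent subvectors and no two $C_n^\star$ coincide up to sign changes of the coordinates. Indeed, $C_m^\star D=DC_n^\star$ with $D$ diagonal implies that $D^2$ commutes with $C_m^\star$. A diagonal matrix commuting with the precision matrix of an SCV that does not split is scalar.

We also use the mutual information within the SCVs, per source:
$$\iota=\frac1{2KN}\sum_n\Big(\sum_k\log[\Sigma_n]_{kk}-\log\det\Sigma_n\Big).$$
Since $\det C_n^\star\le1$, we have $\iota\le\frac12\log\kappa$.

## III. Mathematical Properties of the Cost

### A. Well-posedness and overfitting

The first two lemmas are deterministic. They require only that every $X^{[k]}$ have rank $N$, which holds almost surely when $V\ge N$.

**Lemma 1.** The sublevel sets of $J^{\rm Reg}$ are compact, and $J^{\rm Reg}$ has a global minimizer.

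*Proof.* See Appendix B. ∎

The cost is therefore bounded below, and any descent method has bounded iterates. These are the two properties for which [1] assumes that $\widehat R$ is non-singular.

**Lemma 2.** Let
$$J_0=\frac{KN}2+\frac12\sum_k\log\det\widehat R^{[k,k]},\qquad \nu=\sum_{j=1}^N\left\lfloor\frac K{\lfloor V/j\rfloor+1}\right\rfloor .$$
There is a pair, computable by linear algebra, at which $J^{\rm Reg}=J=J_0-\nu L/2$. Moreover,
$$\phi:=\frac{2V\nu}{KN^2}\ge\max\Big\{\frac14\Big(1-\frac V{KN}\Big),\ 1-\frac NV-\frac{2V}{KN}\Big\}.\tag{3}$$

*Proof.* See Appendix C. ∎

The outputs of this pair satisfy $\nu$ exact linear relations on the sample, and each relation lowers the cost by $L/2$. Letting $\epsilon\to0$ shows that $J$ is unbounded below whenever $V<KN$.

### B. Decomposition of the cost

Assumption 1 is in force from now on. Replacing $W^{[k]}$ by $W^{[k]}A^{[k]}$ and the data by the sources shifts all costs by the same constant. We may therefore take $A^{[k]}=I$. The covariance $R$ of a column of $X$ then satisfies
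$$R\succeq I/\kappa,\qquad R^{[k,k]}\preceq\kappa I .$$

Set $\delta=3\sqrt{(K+N)/V}<0.07$. Let $\Omega$ be the event that the eigenvalues of all the matrices $\Sigma_n^{-1}\widehat\Sigma_n$ and $(R^{[k,k]})^{-1}\widehat R^{[k,k]}$ lie in
$$[(1-\delta)^2,(1+\delta)^2]\subset[1/2,2].$$
By (T2) in Appendix A, $\Omega$ fails with probability at most $2(K+N)e^{-2(K+N)}\le e^{-(K+N)}$.

Let $\mathbb U$ be the $KN$-dimensional space of matrices with the block structure of $W_n$, and let $\mathbb U_1$ be its subset with unit rows. Let $E_m\in\mathbb U_1$ have all its blocks equal to $e_m^\top$, so that it extracts the $m$-th SCV. For $U\in\mathbb U$ with nonzero rows, put
$$M(U)=URU^\top,\qquad\widehat M(U)=U\widehat RU^\top .$$
Let $\mu_1(U),\dots,\mu_K(U)$ be the eigenvalues of $M(U)^{-1}\widehat M(U)$, and define
$$F(U)=\sum_i\log\max\{\mu_i(U),1/64\},\qquad r(U)=\#\{i:\mu_i(U)<1/64\}.$$
Thus $r(U)$ counts the directions in which the sample badly underestimates the variance of the outputs. The floor limits the gain from each such direction.

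**Lemma 3.** On $\Omega$, for every $U\in\mathbb U_1$, every invertible diagonal $D$ and every $C\succeq\epsilon I$,
$$\begin{aligned}&\operatorname{tr}\big(CD\widehat M(U)D\big)-\log\det(DCD)+\alpha\|\operatorname{diag}(C)-\mathbf 1\|^2\\&\qquad\ge K+\log\det M(U)+F(U)-4L\,r(U).\end{aligned}\tag{4}$$

*Proof.* See Appendix D. ∎

We now control the three non-constant terms on the right of (4).

*a) The population term.* The mutual information between the estimated SCVs is
$$\operatorname{MI}(\mathcal W)=\frac12\sum_n\log\det M(W_n)-\sum_k\log|\det W^{[k]}|-\frac12\log\det R .$$
It is invariant under scaling of the rows.

**Lemma 4.** For all invertible demixing matrices,
$$\operatorname{MI}(\mathcal W)\ge\frac{\gamma KN}{200\kappa^2}\operatorname{err}(\mathcal W).$$

*Proof.* See Appendix E. ∎

The proof makes quantitative the link between identifiability and commutation relations studied by Lahat and Jutten [10].

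*b) The truncated logarithm.*

**Lemma 5.** Fix $a>0$. With probability at least $1-6e^{-(K+N)}$, for all $m$ and all $U\in\mathbb U_1$,
$$|F(U)-F(E_m)|\le a\|U-E_m\|^2+\frac{c_1\kappa^2KN}{aV}.$$

*Proof.* See Appendix F. ∎

*c) The small eigenvalues.* The next estimate determines the scale of the threshold. It says that each small eigenvalue requires a squared displacement of order $V/N$ from a true SCV.

**Lemma 6.** On $\Omega$, outside an event of probability at most $e^{-(K+N)}$, for all $m$ and all $U\in\mathbb U_1$,
$$r(U)\le8192\,\kappa^2\,\frac NV\,\|U-E_m\|^2 .$$

*Proof.* See Appendix G. ∎

## IV. Separation Result

Let $J_\star$ be the value of $J$ at the *oracle pair* $W^{[k]}=(A^{[k]})^{-1}$, $C_n=\widehat\Sigma_n^{-1}$.

**Theorem 1 (Threshold on the floor).** There is an absolute constant $c$ such that, under Assumption 1, each of (i) and (ii) holds with probability at least $1-8e^{-(K+N)}$, and (iii) holds with probability at least $1-8e^{-(K+N)}-3/V$.

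(i) If $\theta\le\gamma/(c\kappa^4)$, then every pair with $J^{\rm Reg}\le J_\star$, and in particular every global minimizer, satisfies
$$\operatorname{err}(\mathcal W)\le\frac{c\kappa^6}{\gamma^2}\,\frac NV .\tag{5}$$

(ii) If $V<KN$, then every pair with $J^{\rm Reg}\le J_0-\nu L/2$, and in particular every global minimizer, satisfies
$$\operatorname{err}(\mathcal W)\ge\frac1{c\kappa^2}\Big(\phi-\frac{4\iota+c\kappa\delta}\theta\Big).\tag{6}$$

(iii) If $V\ge KN$ and $N\log V/V\le\gamma/(c\kappa^4)$, then (5) holds for every global minimizer of $J^{\rm Reg}$, however small $\epsilon$ is, and for every global minimizer of $J$.

Together with (3) and the bound on $\iota$, the theorem answers our question.

**Corollary 1.** Suppose in addition that $V\le(1-\xi)KN$, with $\xi>0$. There are positive constants $\theta_-,\theta_+,c_-,c_+$, depending only on $(\kappa,\gamma,\xi)$, such that with probability at least $1-8e^{-(K+N)}$ every global minimizer of $J^{\rm Reg}$ satisfies
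$$\begin{aligned}\operatorname{err}(\mathcal W)&\le c_+N/V&&\text{if }\ \epsilon\ge\exp(-\theta_-V/N),\\ \operatorname{err}(\mathcal W)&\ge c_-&&\text{if }\ \epsilon\le\exp(-\theta_+V/N).\end{aligned}$$

When $K+N\ll V\ll KN$, we have $\phi\ge1-o(1)$ and $\delta\to0$. By (6), separation then fails as soon as $\theta$ exceeds $4\iota$ by a fixed margin. Part (iii) shows that, in its range, this failure stops at $V=KN$.

*Proof of Theorem 1.* Take $A^{[k]}=I$, fix $a>0$, and work on $\Omega$ with the conclusions of Lemmas 5 and 6. The total failure probability is at most $8e^{-(K+N)}$.

On $\Omega$,
$$J_\star=\frac{KN}2+\frac12\sum_n\log\det\widehat\Sigma_n=\frac{KN}2+\frac12\log\det R+\frac12\sum_nF(E_n).$$
Since $\|\Sigma_n\|_{\rm S}\le\kappa K$, the matrix $\widehat\Sigma_n^{-1}$ dominates $I/(2\kappa K)$. Its diagonal entries are at most $2$. The normalized oracle pair thus satisfies the floor constraint and has zero penalty, so $\min J^{\rm Reg}\le J_\star$.

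Consider any pair of finite cost, and let $\pi$ attain (1). Write $W_n=D_nU_n$ with $D_n$ diagonal and $U_n\in\mathbb U_1$, choosing signs so that $\langle u_n^{[k]},e_{\pi(n)}\rangle\ge0$. Then
$$\sum_n\|U_n-E_{\pi(n)}\|^2\le2KN\operatorname{err}(\mathcal W).$$
Summing (4) over $n$ gives
$$J^{\rm Reg}-J_\star\ge\operatorname{MI}(\mathcal W)+\frac12\sum_n\big(F(U_n)-F(E_{\pi(n)})\big)-2L\sum_nr(U_n).$$
Lemmas 4–6 now yield
$$\frac{J^{\rm Reg}-J_\star}{KN}\ge\Big(\frac\gamma{200\kappa^2}-a-c_2\kappa^2\theta\Big)\operatorname{err}(\mathcal W)-\frac{c_2\kappa^2N}{aV}.\tag{7}$$

(i) Take $a=\gamma/(600\kappa^2)$. If $c\ge600c_2$, the coefficient of $\operatorname{err}(\mathcal W)$ in (7) is at least $a$. Hence $J^{\rm Reg}\le J_\star$ implies $\operatorname{err}(\mathcal W)\le c_2\kappa^2N/(a^2V)$, which is (5) for $c$ large enough.

(ii) By Lemma 2, the stated sublevel set contains all global minimizers. On $\Omega$,
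$$\frac{J_0-J_\star}{KN}\le\iota+\log\frac{1+\delta}{1-\delta}\le\iota+3\delta .$$
Also $\nu L/(2KN)=\phi\theta/4$. Take $a=\kappa\sqrt{N/V}\le\kappa\delta$ in (7), discard the term in $\gamma$, and use $\operatorname{err}\le1$. We obtain
$$\iota+3\delta-\frac{\phi\theta}4\ge-c_2\kappa^2\theta\operatorname{err}(\mathcal W)-(1+c_2)\kappa\delta ,$$
which gives (6).

(iii) Apply the second part of (T2), with $t=1/V$, to $KN$ columns of $R^{-1/2}X$. With probability at least $1-3/V$, we get $\widehat R\succeq V^{-4}R$, so $\mu_i(U)\ge V^{-4}$ for all $U$ and $i$. For every positive definite $C$, the first two terms of (4) then sum to at least
$$K+\log\det\widehat M(U)\ge K+\log\det M(U)+F(U)-4r(U)\log V .$$
The proof of (i) therefore applies to both costs, with $\log V$ in place of $L$. ∎

**Remark 2.** For $m\ne n$, the Fisher information of the $(n,m)$ entry of $W^{[k]}A^{[k]}$ is $V[C_n^\star]_{kk}[\Sigma_m]_{kk}\le\kappa V$ [3, Sec. VI]. The Cramér–Rao bound on the total squared interference in one row is thus at least $(N-1)/(\kappa V)$. For fixed $\kappa$ and $\gamma$, (5) has this order.

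**Remark 3.** Parts (i) and (ii) concern whole sublevel sets. Once a descent method enters the relevant set, the bound holds for all its later iterates. We do not prove that PALM-IVA-G enters either set from an arbitrary initialization.

## V. Application to the Synthetic Benchmark

The experiments of [1] use the covariances
$$\Sigma_n=\rho_n\mathbf 1\mathbf 1^\top+\frac\lambda{K+10}Q_nQ_n^\top+\eta_nI,\tag{8}$$
where $Q_n$ is a standard Gaussian $K\times(K+10)$ matrix. We take the $Q_n$ to be independent.

**Lemma 7.** Fix $\lambda,\eta,p>0$, and let $\rho_n\in[0,1]$ and $\eta_n\in[\eta,1]$. Let $K\to\infty$ with $N\le K^p$. With probability tending to one, the model (8), scaled as in Section II-B, satisfies items 1 and 2 of Assumption 1 with $\kappa$ and $\gamma$ depending only on $(\lambda,\eta)$.

*Proof.* See Appendix H. ∎

The lemma covers the covariance models of Cases A–D in [1] as the dimensions grow. For example, take $K=N$, $V=\lceil N^{3/2}\rceil$ and $\alpha=1$. For large $N$, the unregularized estimator does not exist. With probability tending to one, the floor $\epsilon=\exp(-N^{0.49})$ gives error $O(N^{-1/2})$, whereas $\epsilon=\exp(-N^{0.51})$ gives an error bounded away from zero.

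## VI. Conclusion

Below $KN$ samples, the eigenvalue floor in the cost of [1] determines whether its minimizers separate the sources. The critical value of $\log(1/\epsilon)$ is of order $V/N$. Larger admissible floors give an error of the Cramér–Rao order. Smaller floors make accidental linear relations between the datasets more profitable than their true dependence.

Our constants are large and have not been optimized, so the results give scaling laws rather than a numerical rule for small problems. We have not determined the exact critical value of $\theta$, nor whether $V$ must be at least of order $K$. It also remains to find when an efficient algorithm reaches the sublevel set of Theorem 1(i).

## Appendix A: Standard Results

**(T1)** [14] If $\sigma(B)$ lists the singular values of $B$ in decreasing order, then $\|\sigma(B)-\sigma(B')\|\le\|B-B'\|$ and $\|\sigma(B)-\sigma(B')\|_1\le\|B-B'\|_*$ (Mirsky). For square matrices, $\|(B^\top B)^{1/2}-(B'^\top B')^{1/2}\|\le\sqrt2\|B-B'\|$ (Araki–Yamagami).

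**(T2)** For $d\le V$, the singular values of a standard Gaussian $d\times V$ matrix lie within $\sqrt d+t$ of $\sqrt V$ with probability at least $1-2e^{-t^2/2}$ [15]. The least singular value of a standard Gaussian $d\times d$ matrix is below $t/\sqrt d$ with probability at most $3t$ [16].

**(T3)** [17] An $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$. The distance of that vector to a set of probability at least $1/2$ is at least $t$ with probability at most $e^{-t^2/2}$.

**(T4)** [18, Thm. 8.1.6] Let $F$ be a continuous process on a subset of a ball of radius $\varrho$ in $\mathbb R^d$, with
$$\mathbb P(|F(u)-F(u')|>t)\le2\exp\big(-t^2/(2\ell^2\|u-u'\|^2)\big).$$
Then $\sup_{u,u'}|F(u)-F(u')|\le c_3\ell\varrho(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Dudley).

**(T5)** [17] For probability measures $P,Q$ and bounded measurable $f$, $\mathbb E_Qf\le\operatorname{KL}(Q\|P)+\log\mathbb E_Pe^f$.

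**(T6)** [19, Ch. 5] For $K\ge3$, an $\ell$-Lipschitz function of one or two independent Haar matrices in $SO(K)$ differs from its mean by more than $t$ with probability at most $2e^{-c_4Kt^2/\ell^2}$.

## Appendix B: Proof of Lemma 1

Let $\sigma>0$ bound from below the eigenvalues of all the $\widehat R^{[k,k]}$. On the domain of $J^{\rm Reg}$,
$$\operatorname{tr}(C_nW_n\widehat RW_n^\top)\ge\epsilon\operatorname{tr}(W_n\widehat RW_n^\top)\ge\epsilon\sigma\|W_n\|^2 .$$
Hadamard's inequality, applied to the $W^{[k]}$ and the $C_n$, gives
$$2J^{\rm Reg}\ge\sum_{k,n}\Big(\epsilon\sigma\|w_n^{[k]}\|^2-\log\|w_n^{[k]}\|^2\Big)+\sum_{k,n}\Big(\alpha([C_n]_{kk}-1)^2-\log[C_n]_{kk}\Big).$$
Each summand is bounded below and tends to infinity with its argument. On a sublevel set, $\mathcal W$ and the diagonals of the $C_n$ are therefore bounded. Since the $C_n$ are positive definite, they are bounded too. Finally, $J^{\rm Reg}$ is proper and lower semicontinuous. ∎

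## Appendix C: Proof of Lemma 2

We choose the outputs $y_n^{[k]}=X^{[k]\top}w_n^{[k]}\in\mathbb R^V$ for $n=1,\dots,N$ in turn. At step $n$, put $j=N-n+1$. Let $\mathbb F_k$ be the orthogonal complement of $y_1^{[k]},\dots,y_{n-1}^{[k]}$ in the row space of $X^{[k]}$. It has dimension $j$.

Form $\nu_n=\lfloor K/s\rfloor$ disjoint groups of $s=\lfloor V/j\rfloor+1$ datasets. Since $sj>V$, each group admits vectors $f_k\in\mathbb F_k$, not all zero, whose sum is zero. For every $k$, choose $y_n^{[k]}\in\mathbb F_k$ of norm $\sqrt V$, collinear with $f_k$ whenever $f_k$ is defined and nonzero.

The matrix $W_n\widehat RW_n^\top$ has unit diagonal, and its kernel contains $\nu_n$ nonzero vectors with disjoint supports. Let $\Pi_n$ be the orthogonal projector onto their span, and set
$$C_n=I+(1/\epsilon-1)\Pi_n .$$
Then $\operatorname{tr}(C_nW_n\widehat RW_n^\top)=K$ and $\log\det C_n=\nu_nL$. Also $W^{[k]}\widehat R^{[k,k]}W^{[k]\top}=I$. Hence $J=J_0-\nu L/2$. As $I\preceq C_n\preceq I/\epsilon$, the normalized pair satisfies the floor constraint, and its penalty is zero.

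For the first bound in (3), we may assume $V<KN$. If $j>V/K$, then $s\le\min\{K,2V/j\}$, so $\lfloor K/s\rfloor\ge Kj/(4V)$. There are at least $N-V/K$ such values of $j$, and their mean is at least $N/2$. This gives the first bound. For the second, $s\le(V+N)/j$ implies $\nu\ge KN^2/(2(V+N))-N$. ∎

## Appendix D: Proof of Lemma 3

We omit the argument $U$. Set $x=\|\operatorname{diag}(C)-\mathbf 1\|$ and $T=\operatorname{tr}(CD\widehat MD)$. On $\Omega$, $\widehat M_{kk}\ge M_{kk}/2$, so
$$T\ge\tfrac\epsilon2\operatorname{tr}(DMD)>0 .$$
Let $g_i$ be the diagonal entries of $M^{1/2}DCDM^{1/2}$ in an orthonormal eigenbasis of $M^{-1/2}\widehat MM^{-1/2}$. Then $T=\sum_ig_i\mu_i$, and Hadamard's inequality gives
$$\log\det(DCD)+\log\det M\le\sum_i\log g_i .\tag{9}$$
We have $g_i\le\operatorname{tr}(CDMD)\le2T\operatorname{tr}(C)/\epsilon$, and
$$\operatorname{tr}C\le K+x\sqrt K\le K\sqrt{2(1+x^2/K)}\le K\sqrt{2/\epsilon}\;e^{\epsilon x^2/(2K)} .$$
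Using $K\le1/(4\epsilon)$ and $\epsilon\le\alpha$, we deduce
$$\log(Kg_i/T)\le4L-1+\alpha x^2/K .\tag{10}$$

Put $h_i=g_i\mu_i$ if $\mu_i\ge1/64$, and $h_i=T/K$ for the other $r$ indices. Then $\sum_ih_i\le T(1+r/K)$. By concavity of the logarithm,
$$\sum_i\log h_i\le K\log(T/K)+r\le T-K+r .$$
Applying (10) to those $r$ indices, we obtain
$$\sum_i\log g_i\le T-K-\sum_{\mu_i\ge1/64}\log\mu_i+4Lr+\alpha x^2 .$$
Since $\sum_{\mu_i\ge1/64}\log\mu_i\ge F$, this and (9) prove (4). ∎

## Appendix E: Proof of Lemma 4

Scale the rows so that every $M(W_n)^{-1}$ has unit diagonal. Let $G$ be block diagonal with blocks $W^{[k]}$. Let $O^{[k]}$ be the orthogonal polar factor of $W^{[k]}$, and let $O$ be block diagonal with these blocks. Both
$$\Gamma=\sum_nE_n^\top M(W_n)^{-1}E_n\qquad\text{and}\qquad R^{-1}=\sum_nE_n^\top C_n^\star E_n$$
have identity diagonal blocks of size $N$.

*a) Reduction to orthogonal matrices.* Let $t_i$ be the singular values of $\Gamma^{1/2}GR^{1/2}$, and let $Q$ be its orthogonal polar factor. We have $\sum_it_i^2=KN$ and $\sum_i\log t_i=-\operatorname{MI}(\mathcal W)$. Thus
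$$\|\Gamma^{1/2}GR^{1/2}-Q\|^2=\sum_i(t_i-1)^2=2\sum_i(1-t_i)\le2\operatorname{MI}(\mathcal W).$$
Consequently $d=\|\Gamma^{1/2}G-QR^{-1/2}\|$ satisfies $d^2\le2\kappa\operatorname{MI}(\mathcal W)$.

In both $\Gamma^{1/2}$ and $QR^{-1/2}$, the $k$-th block of $N$ columns is orthonormal. The corresponding block of $\Gamma^{1/2}G$ therefore has the singular values of $W^{[k]}$. Applying (T1) to each block gives
$$\|\Gamma^{1/2}(G-O)\|=\|G-O\|\le d .\tag{11}$$
Hence $\|\Gamma^{1/2}O-QR^{-1/2}\|\le2d$. By (T1) again, $H=O^\top\Gamma^{1/2}O$ satisfies $\|H-R^{-1/2}\|^2\le8d^2$.

*b) Approximate commutation.* The projectors $P_n=O^\top E_n^\top E_nO$ are mutually orthogonal, sum to $I$, and commute with $H$. Write $[B,P]=BP-PB$. For every $B$,
$$\sum_n\|[B,P_n]\|^2=2\sum_{m\ne n}\|P_mBP_n\|^2\le2\|B\|^2 .$$
Also $\|[R^{-1},P_n]\|\le2\sqrt\kappa\,\|[R^{-1/2},P_n]\|$. Taking $B=R^{-1/2}-H$ yields
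$$\sum_n\|[R^{-1},P_n]\|^2\le64\kappa d^2 .\tag{12}$$

*c) Use of the margin.* We have $E_mP_nE_{m'}^\top=\operatorname{Diag}(z)$ with $z_k=O^{[k]}_{nm}O^{[k]}_{nm'}$. The corresponding block of $[R^{-1},P_n]$ is $C_m^\star\operatorname{Diag}(z)-\operatorname{Diag}(z)C_{m'}^\star$. The squared norms of these vectors $z$ sum to $K$ over $(m,m')$.

When $m=m'$, we may subtract from $z$ its mean $b_{nm}=K^{-1}\sum_k(O^{[k]}_{nm})^2$ without changing the block. Item 2 of Assumption 1 then gives
$$\|[R^{-1},P_n]\|^2\ge\gamma K\Big(1-\sum_mb_{nm}^2\Big).$$
The matrix $(b_{nm})$ is doubly stochastic, hence a convex combination of permutation matrices. So $\sum_{n,m}b_{nm}^2\le\sum_nb_{n\pi(n)}$ for some $\pi$. With (12),
$$\sum_{k,n}\big(1-(O^{[k]}_{n\pi(n)})^2\big)\le64\kappa d^2/\gamma .$$

The sine of the angle is a metric on lines, and $\sin\angle(w,o)\le\|w-o\|$ for a unit vector $o$. Thus (11) gives
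$$KN\operatorname{err}(\mathcal W)\le\big(8\sqrt{\kappa/\gamma}+1\big)^2d^2 .$$
Finally, item 2 at a coordinate vector gives $\gamma\le[(C_m^\star)^2]_{kk}+[(C_n^\star)^2]_{kk}-2\le2\kappa$. The last display is therefore at most $200\kappa^2\operatorname{MI}(\mathcal W)/\gamma$. ∎

## Appendix F: Proof of Lemma 5

We adapt to subspaces the sum-and-difference argument of Schechtman [11].

Write $X=R^{1/2}Z$ with $Z$ standard Gaussian. If the rows of $O$ form an orthonormal basis of the row space of $UR^{1/2}$, then $F(U)=f(OZ)$, where
$$f(Y)=\sum_i\log\max\{\sigma_i(Y)^2/V,1/64\}.$$
By (T1), $f$ is $16/\sqrt V$-Lipschitz for the nuclear norm.

For $U,U'\in\mathbb U_1$, use a singular value decomposition to choose such bases $O,O'$ with $OO'^\top=\operatorname{Diag}(\tau)$ and $0\le\tau_i\le1$. Then
$$\begin{aligned}\|O-O'\|^2&=2\sum_i(1-\tau_i)\le2\sum_i(1-\tau_i^2)\\&=2\big\|M(U)^{-1/2}(U-U')R^{1/2}(I-O'^\top O')\big\|^2\le2\kappa^2\|U-U'\|^2 .\end{aligned}$$
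The last step uses $M(U)\succeq I/\kappa$, and the fact that $\|(U-U')R^{1/2}\|^2$ involves only the blocks $R^{[k,k]}\preceq\kappa I$.

Set $O_\pm=(O\pm O')/2$. Since $O_+O_-^\top=0$, the matrices $O_+Z$ and $O_-Z$ are independent. So $F(U)-F(U')$ has the law of
$$f(O_+Z+O_-Z')-f(O_+Z-O_-Z'),$$
where $Z'$ is an independent copy of $Z$. Given $Z$, this is an odd function of $Z'$ and has mean zero. As $\|O_-B\|_*\le\|O_-\|\|B\|$, its Lipschitz constant is at most $\ell\|U-U'\|$, with $\ell=23\kappa/\sqrt V$. By (T3), the process $F$ satisfies the hypothesis of (T4).

Let $\varrho_0=8c_3\ell\sqrt{KN}/a$ and $\varrho_j=2^j\varrho_0$. For $j\ge0$, apply (T4) to $\{U\in\mathbb U_1:\|U-E_m\|\le\varrho_j\}$ with $t=2^j\sqrt{KN}$. On this set, $|F(U)-F(E_m)|\le a\varrho_j^2/4$. Using the smallest $j$ whose set contains $U$, we get
$$|F(U)-F(E_m)|\le a\|U-E_m\|^2+a\varrho_0^2/4,$$
which is the claimed bound. The failure probability is at most
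$$2N\sum_{j\ge0}e^{-4^jKN}\le3Ne^{-KN}\le6e^{-(K+N)},$$
because $KN-K-N\ge N-2$. ∎

## Appendix G: Proof of Lemma 6

We use the PAC-Bayesian method of random perturbation and change of measure. Oliveira [12] and Mourtada [13] used it to bound the least eigenvalue of a sample covariance matrix. Here we apply it to an eigenvalue count.

*a) A fixed matrix.* Let $r'(U)=\#\{i:\mu_i(U)\le1/4\}$. For fixed $U\in\mathbb U$ with nonzero rows, the numbers $\sqrt{V\mu_i(U)}$ are the singular values of a standard Gaussian $K\times V$ matrix. By (T2), the matrices with least singular value at least $\frac34\sqrt V$ form a set of probability at least $1/2$. If $r'(U)\ge j$, the distance to this set is at least $\sqrt{jV}/4$, by (T1). Therefore (T3) gives $\mathbb P(r'(U)\ge j)\le e^{-jV/32}$, and
$$\mathbb E\,e^{Vr'(U)/64}\le1+\sum_{j\ge1}e^{-jV/64}\le2 .$$

*b) Change of measure.* Let $\Xi\in\mathbb U$ be independent of the data, with its $KN$ free entries independent centered Gaussians of variance $1/(96\kappa^2N)$. By Fubini's theorem and Markov's inequality,
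$$\mathbb E_\Xi\,e^{Vr'(E_m+\Xi)/64}\le2e^{V/1024}\le e^{V/512}\quad\text{for all }m,$$
except with probability $Ne^{-V/1024}\le e^{-(K+N)}$. Fix data in $\Omega$ for which this holds.

The divergence between the laws of $U+\Xi$ and $E_m+\Xi$ is $48\kappa^2N\|U-E_m\|^2$. By (T5), for every $U$ and $m$,
$$\mathbb E_\Xi\,r'(U+\Xi)\le3072\,\kappa^2\frac NV\|U-E_m\|^2+\frac18 .\tag{13}$$

*c) Small eigenvalues survive the perturbation.* Let $U\in\mathbb U_1$ with $r=r(U)\ge1$. Choose $P\in\mathbb R^{K\times r}$ such that
$$P^\top M(U)P=I,\qquad P^\top\widehat M(U)P\preceq I/64 .$$
Then $\|P\|^2\le\kappa r$. The rows of $\Xi$ are independent and centered, so $\mathbb E_\Xi[\Xi(R+\widehat R)\Xi^\top]$ is diagonal. On $\Omega$, its entries are at most $3\kappa/(96\kappa^2)$. Hence
$$B=P^\top\Xi(R+\widehat R)\Xi^\top P\qquad\text{satisfies}\qquad\mathbb E_\Xi\operatorname{tr}B\le r/32 .$$
On average, $B$ thus has at most $r/2$ eigenvalues above $1/16$. For every unit vector $x$ in the span of its other eigenvectors,
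$$\|\widehat R^{1/2}(U+\Xi)^\top Px\|\le\frac18+\frac14,\qquad\|R^{1/2}(U+\Xi)^\top Px\|\ge1-\frac14 .$$
The ratio of these norms is at most $1/2$. By the Courant–Fischer theorem, $r'(U+\Xi)$ is at least the dimension of that span. Thus $\mathbb E_\Xi\,r'(U+\Xi)\ge r/2$.

Since $r/2-1/8\ge3r/8$, the lemma follows from (13). The case $r=0$ is immediate. ∎

## Appendix H: Proof of Lemma 7

All estimates below hold uniformly in the indices, with probability tending to one. Constants in $O(\cdot)$ may depend on $(\lambda,\eta,p)$. In this appendix, $\Sigma_n$ is the unscaled matrix (8).

*a) Conditioning.* Let $B_n=(\Sigma_n-\rho_n\mathbf 1\mathbf 1^\top)^{-1}$. By (T2), $\eta I\preceq B_n^{-1}\preceq(9\lambda+1)I$. Remark 1 gives item 1 with $\kappa=(9\lambda+2)/\eta$.

Put $b_n=\operatorname{tr}(B_n)/K$, $H_n=B_n/b_n-I$ and $s_n^2=\|H_n\|^2/K$. In each row of $B_n^{-1}$, the squared off-diagonal entries sum to $\lambda^2/(K+10)^2$ times a product of independent $\chi^2_{K+10}$ and $\chi^2_{K-1}$ variables. All these sums are therefore at least $\lambda^2/2$. Since $B_n^{-1}H_n=I/b_n-B_n^{-1}$, we get
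$$s_n^2\ge\frac{\lambda^2}{2(9\lambda+1)^2}.\tag{14}$$

*b) Removing the common factor.* Condition on the eigenvalues of the $B_n$. Then the $H_n$ are independent Haar rotations of traceless matrices of bounded spectral norm. By (T6), all entries of $H_n$, of $H_n^2-s_n^2I$ and of $H_n\mathbf 1/\sqrt K$ are $O(\sqrt{\log K/K})$.

The Sherman–Morrison formula gives
$$\Sigma_n^{-1}=B_n-v_nv_n^\top,\qquad v_n=\frac{\sqrt{\rho_n}\,B_n\mathbf 1}{\sqrt{1+\rho_n\mathbf 1^\top B_n\mathbf 1}} .$$
Here $\|v_n\|=O(1)$ and $\|v_n\|_\infty=o(1)$. The diagonal entries of $\Sigma_n^{-1}$ are thus $b_n+o(1)$, and every row of the symmetric matrix $C_n^\star-I-H_n$ has norm $o(1)$. Uniformly over unit vectors $z$, it follows that
$$\|C_m^\star\operatorname{Diag}(z)-\operatorname{Diag}(z)C_n^\star\|^2=s_m^2+s_n^2-2q(z)+o(1),\tag{15}$$
where $q(z)=\operatorname{tr}\big(H_m\operatorname{Diag}(z)H_n\operatorname{Diag}(z)\big)$.

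*c) The cross term.* Assume $z\perp\mathbf 1$ if $m=n$. Obtain $z'$ from $z$ by setting to zero the entries of modulus above $K^{-1/4}$. Then $\|z-z'\|_1\le K^{1/4}$, and the entrywise bounds give $q(z)-q(z')=O(K^{-1/4}\log K)$.

Fix $z'$. If $m\ne n$, then $\mathbb Eq(z')=0$. If $m=n$, exchangeability gives $\mathbb Eq(z')=a_1\|z'\|^2+a_2(\mathbf 1^\top z')^2$, where $a_1,a_2=O(1/K)$ by (T6). This mean is $o(1)$, because $|\mathbf 1^\top z'|\le K^{1/4}$.

As a function of the Haar matrices, $q(z')$ is $O(K^{-1/4})$-Lipschitz. By (T6), it deviates from its mean by more than $K^{-1/8}$ with probability exponentially small in $K^{5/4}$. The possible vectors $z'$ admit a $1/K$-net with at most $(3K)^K$ points, and $q$ is $O(1)$-Lipschitz on the unit ball. A union bound therefore gives $q(z)=o(1)$ uniformly.

By (14) and (15), item 2 holds with $\gamma=\lambda^2/(2(9\lambda+1)^2)$. ∎
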